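\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\rN}{\mathrm{N}}
\newcommand{\rG}{\mathrm{G}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\cond}{cond}

\title{Sharp inner tolerances for inexact fixed point schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed point iterations in which an inner solver is started from the current iterate and stopped once its residual has dropped by a factor $\tau<1$. A theorem of Birken says that any limit of such a Picard iteration is the exact solution. We determine when a limit exists. Under the same hypotheses on the problem, we find the exact worst case convergence factor, both for arbitrary inner solvers and for GMRES. Locally, every $\tau<1$ works if and only if the matrix that propagates the residual is symmetric positive semidefinite. We also find the exact convergence condition for nested iterations. For Dirichlet-Neumann coupling with mesh width $h$, the critical tolerances of the two solvers are of order $h^{3/2}$ and $h^{1/2}$, and divergence occurs even with the conjugate gradient method. Finally, a selection rule that needs no problem constants restores convergence and is asymptotically as efficient as the best of the tolerances $\tau,\tau^2,\dots$
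\end{abstract}

{\it Keywords: Inner-outer iteration, Picard iteration, Dirichlet-Neumann iteration, Krylov subspace methods, Worst case analysis}

\section{Introduction}

Many iterative methods contain a second iteration, because each of their steps requires the solution of an equation system. How early may this inner iteration be stopped without losing convergence of the outer one? We study this question for a common criterion: the inner solver starts from the current iterate and has to reduce its initial residual by a fixed factor $\tau<1$.

For Newton's method, every $\tau<1$ gives local convergence \cite{des}, and good ways of varying $\tau$ are known \cite{ew}. Birken \cite{birken} analyzed the same criterion for the Picard iteration and for Dirichlet-Neumann coupling. His main theorem \cite[Theorem 3]{birken} concerns an equation $A(x)x=b$ for which $f(x)=A(x)^{-1}b$ has Lipschitz constant $L<1$ and the condition number of $A(x)$ is bounded, say by $\kappa$. It states that \emph{if} the inexact iteration converges, its limit is the exact solution, whatever the tolerance. The abstract and section 2.4 of the arXiv version, to which all our references point, also assert convergence itself for every tolerance. The argument treats the inexact iterates as if they satisfied $x^k=f(x^{k-1})$, and we will see that this stronger assertion is false.

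What is available instead is a sufficient condition. The triangle inequality bounds the convergence factor by $L+\tau\kappa(1+L)$, and estimates of this type are standard for inner-outer iterations \cite{go,morini,br}. They do not tell us whether the factor $\kappa$, which is large for discretized differential equations, is really needed. Sharp bounds under relative errors are known for other outer methods, for example for steepest descent \cite{dgt} and, by recent work of G\"uttel and Nyman, for flexible GMRES \cite{gn}. We know of none for the setting of \cite{birken}.

In domain decomposition, it has long been known that inexact Dirichlet solves are more delicate than inexact Neumann solves \cite{boergers}, and preconditioners that tolerate inexact solves have been designed \cite{bpv}. That theory deals with fixed linear approximations of the subdomain solvers. Here the solvers are warm started and stopped by a residual test, which makes the iteration nonlinear and dependent on its history.

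We first describe one inexact step by a single complex number, as is done with scaled relative graphs \cite{rhy}. This yields our main result, Theorem \ref{main}, which contains Birken's theorem and replaces its convergence assumption by a necessary and sufficient condition on $L$, $\kappa$ and $\tau$. We then determine how much relaxation can help (Theorem \ref{relax}) and for which problems every tolerance works locally (Theorem \ref{alltau}).

Next we treat nested iterations (Theorem \ref{nested}) and apply the result to a transmission problem. There we obtain the critical tolerances with their leading constants (Theorem \ref{dn}) and prove divergence for actual Krylov solvers (Theorem \ref{krylov}). Theorem \ref{adaptive} shows how to obtain convergence without knowing $L$ or $\kappa$. The examples behind most of the lower bounds are collected in section 3.

\section{Inexact Fixed Point Methods}

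Norms are Euclidean unless stated otherwise, and arithmetic is exact.

\subsection{Direct perturbation}

Let $\Omega\subset\R^n$ be closed and let $f:\Omega\to\Omega$ have Lipschitz constant $L\in(0,1)$ and fixed point $x^*$. An inexact step from $x\neq x^*$ has the form
\begin{equation}\label{step}
x^+=f(x)+e .
\end{equation}
We compare the perturbation $e$ with the defect $d=x-f(x)\ne0$ in both length and direction, using the complex quotient
\[
[e:d]=\alpha+i\beta,\qquad \alpha=\frac{\langle e,d\rangle}{\|d\|^2},\qquad \beta=\frac{\|e-\alpha d\|}{\|d\|}.
\]
Its modulus is $\|e\|/\|d\|$ and its argument is the angle between the two vectors, cf.\ \cite{rhy}.

\begin{lemma}\label{onestep}
With $\mu=[e:d]$, we have $\|x^+-x^*\|\le(|\mu|+L|1-\mu|)\,\|x-x^*\|$.
\end{lemma}

\begin{proof}
Let $J$ be the rotation by a right angle in the plane of $d$ and $e$, from $d$ towards $e$, extended by zero on the orthogonal complement. Put $J=0$ if $\beta=0$. Then $e=Md$ with $M=\alpha I+\beta J$. Since $J$ is skew-symmetric with $\|J\|\le1$, we have $\|M\|\le|\mu|$ and $\|I-M\|\le|1-\mu|$. Now use
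\[
x^+-x^*=M(x-x^*)+(I-M)(f(x)-x^*).\qedhere
\]
\end{proof}

A termination criterion sees the residuals $Ae$ and $Ad$, so we need to know how a matrix changes the quotient. For $\kappa\ge1$ put
\[
c=\tfrac12(\kappa+\kappa^{-1}),\qquad s=\tfrac12(\kappa-\kappa^{-1}),
\]
so that $c^2-s^2=1$. For $\nu=\alpha+i\beta$ with $\beta\ge0$, let $D(\nu)$ be the closed disc with center $\alpha+ic\beta$ and radius $s\beta$. If $\beta>0$, this is the hyperbolic disc of radius $\log\kappa$ around $\nu$. The next lemma is thus a form of the classical relation between the dilatation of a linear map and hyperbolic distance. It is related to Wielandt's inequality \cite{ls}.

\begin{lemma}\label{distort}
If $\cond A\le\kappa$, then $[e:d]\in D([Ae:Ad])$. Conversely, if $\mu\in D(\nu)$, there is a real linear map $Hv=av+a'\bar v$ on $\C$ with $|a'|<|a|$, $\cond H\le\kappa$, $H1=1$ and $H\mu=\nu$.
\end{lemma}

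\begin{proof}
If $e$ is a multiple of $d$, the two quotients are the same real number. For real $\nu$ we have $D(\nu)=\{\nu\}$ and take $H=I$.

Now let $\mu$ and $\nu=\alpha+i\beta$ have positive imaginary parts and write $\mu-\alpha=X+iY$. The real linear map $H$ with $H1=1$ and $H\mu=\nu$ preserves orientation, which means $|a'|<|a|$. Its inverse has the columns $(1,0)^T$ and $(X,Y)^T/\beta$. Dividing the squared Frobenius norm by the determinant gives
\[
\cond H+\frac1{\cond H}=\frac{\beta^2+X^2+Y^2}{\beta Y}.
\]
This is at most $2c$ if and only if $X^2+(Y-c\beta)^2\le s^2\beta^2$, which proves the converse. For the first claim take $\mu=[e:d]$ and $\nu=[Ae:Ad]$. The restriction of $A$ to the plane of $d$ and $e$ equals $H$ up to isometries and scaling, so $\cond H\le\cond A$.
\end{proof}

\subsection{Application: Picard iteration}

Let $\mathcal P(L,\kappa)$ be the class of all problems $A(x)x=b$, in any dimension, for which $f(x)=A(x)^{-1}b$ is as in section 2.1 and $\cond A(x)\le\kappa$ on $\Omega$. These are the hypotheses on the problem in \cite[Theorem 3]{birken}. Given $\tau\in(0,1)$, we call a sequence in $\Omega$ \emph{admissible} if
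\begin{equation}\label{crit}
\|A(x^k)x^{k+1}-b\|\le\tau\,\|A(x^k)x^k-b\|\qquad\text{for all }k .
\end{equation}
As in \cite{birken}, it is a standing assumption that the iterates lie in $\Omega$. Krylov methods are always unrestarted and unpreconditioned. They start from the current iterate and stop as soon as the criterion holds.

Consider one step with $A=A(x^k)$ and $x^k\neq x^*$. The residuals before and after the inner solve are $Ad$ and $Ae$. Hence \eqref{crit} says that $\nu=[Ae:Ad]$ lies in
\[
\mathcal R=\{\nu:\ |\nu|\le\tau,\ \Im\nu\ge0\}.
\]
For GMRES, the final residual is also orthogonal to $Ad-Ae$. This means $\Re\nu=|\nu|^2$, so $\nu$ lies in
\[
\mathcal R_\rG=\{t^2+it\sqrt{1-t^2}:\ 0\le t\le\tau\}.
\]
Let $\mathcal E$ and $\mathcal E_\rG$ be the unions of the discs $D(\nu)$ over $\mathcal R$ and $\mathcal R_\rG$. Both sets are compact and connected and contain $0$. We define
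\[
\rho=\max_{\mu\in\mathcal E}\,(|\mu|+L|1-\mu|),\qquad
\rho_\rG=\max_{\mu\in\mathcal E_\rG}(|\mu|+L|1-\mu|).
\]

The first set has a simple description. If $\nu=\alpha+i\beta$ has modulus $t>0$, then $|\alpha+ic\beta-its|=tc-s\beta$. Thus $D(\nu)$ touches the circle $|\mu-its|=tc$ from the inside. The point of contact lies in the closed upper half plane, depends continuously on $\nu$ and equals $\pm t$ for $\nu=\pm t$. It therefore runs through the whole upper arc. The circles are dilations of each other about the interior point $0$, and so
\begin{equation}\label{Eset}
\mathcal E=\{\mu:\ |\mu-i\tau s|\le\tau c,\ \Im\mu\ge0\}.
\end{equation}
The function being maximized is convex and invariant under conjugation, and conjugation maps the lower part of this disc into $\mathcal E$. Consequently
\begin{equation}\label{rho}
\rho=\max_{|\mu-i\tau s|=\tau c}\big(|\mu|+L|1-\mu|\big).
\end{equation}

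\begin{theorem}\label{main}
Let $0<L<1$, $\kappa\ge1$ and $0<\tau<1$.
\begin{enumerate}
\item[(a)] Every admissible sequence of a problem in $\mathcal P(L,\kappa)$ satisfies
\[
\|x^{k+1}-x^*\|\le\rho\,\|x^k-x^*\|,\qquad
\|x^k-x^*\|\le\frac{\kappa\,\|x^{k+1}-x^k\|}{(1-\tau)(1-L)} .
\]
If the inner solver is GMRES, $\rho$ can be replaced by $\rho_\rG$.
\item[(b)] Some problem in $\mathcal P(L,\kappa)$ with $n=2$ has an admissible sequence with $\|x^k-x^*\|=\min\{\rho,1\}^k$ for all $k$. If $\rho\ge1$, this sequence has no limit, and $A(x)$ can be chosen real analytic.
\item[(c)] For every $\kappa'>\kappa$, statement (b) holds with $\rho_\rG$ in place of $\rho$ for a problem in $\mathcal P(L,\kappa')$ with $n=3$ and a sequence generated by GMRES.
\end{enumerate}
In particular, all admissible sequences of all problems in $\mathcal P(L,\kappa)$ converge if and only if $\rho<1$.
\end{theorem}

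\begin{proof}
If $x^k=x^*$, then \eqref{crit} forces $x^{k+1}=x^*$. Otherwise Lemma \ref{distort} puts $[e:d]$ into $\mathcal E$, respectively $\mathcal E_\rG$, and Lemma \ref{onestep} gives the first inequality. The second follows from
\[
\|A(x^k)(x^{k+1}-x^k)\|\ge(1-\tau)\|A(x^k)d\|,\qquad \|d\|\ge(1-L)\|x^k-x^*\|.
\]
Parts (b) and (c) are proved in section \ref{picardex}.
\end{proof}

The second inequality in (a) holds for every $\tau<1$ and is a quantitative form of Birken's theorem.

On the circle in \eqref{rho} we have $|\mu|\le\tau\kappa$, and for $\kappa>1$ equality holds only at $\mu=i\tau\kappa$. Therefore
\[
L+\tau\kappa<\rho\le L+\tau\kappa(1+L),
\]
and the standard bound on the right is attained only for $\kappa=1$. The critical tolerance lies between $(1-L)/(\kappa(1+L))$ and $(1-L)/\kappa$, so the condition number cannot be removed.

Using GMRES does not remove it either. If $\kappa\to\infty$ with $\tau\kappa$ fixed, both $\mathcal E$ and $\mathcal E_\rG$ tend to the disc with diameter $[0,i\tau\kappa]$, and $\rho-\rho_\rG\to0$. Failure does not require extreme parameters. For $L=1/2$, $\tau=0.1$ and $\kappa=4.9$, the point $\mu=\tau^2+i\kappa\tau\sqrt{1-\tau^2}$ shows that $\rho_\rG>1.03$. Gaining one digit per step with GMRES can thus fail although all condition numbers are at most $5$.

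A common remedy is relaxation: one computes $\tilde x^{k+1}$ according to \eqref{crit} and sets $x^{k+1}=x^k+\omega_k(\tilde x^{k+1}-x^k)$. This improves the dependence on $L$ from $1-L$ to its square root, but leaves the factor $1/\kappa$.

\begin{theorem}\label{relax}
Let
\[
\tau_{\rm rel}=\frac{\sqrt{1-L^2}}{c+Ls}=\frac{2\kappa\sqrt{1-L^2}}{(1+L)\kappa^2+1-L}.
\]
If $\tau<\tau_{\rm rel}$, there is a constant $\omega_k=\omega\in(0,1]$ for which the relaxed iteration converges linearly on all of $\mathcal P(L,\kappa)$. If $\tau\ge\tau_{\rm rel}$, there are a problem in $\mathcal P(L,\kappa)$ and inner solves satisfying \eqref{crit} such that no real $\omega_k$ reduces the error in any step.
\end{theorem}

\begin{proof}
Let $\mu\in\mathcal E$ be the quotient of the unrelaxed step and $z=1-\mu$. For $\omega>0$ the relaxed step has the quotient $1-\omega z$. By Lemma \ref{onestep}, its convergence factor is at most
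\[
|1-\omega z|+L\omega|z|\le1-\omega(\Re z-L|z|)+\tfrac12\omega^2|z|^2 .
\]
The inequality $\Re z>L|z|$ is equivalent to
\[
\sqrt{1-L^2}\,\Re\mu+L\Im\mu<\sqrt{1-L^2}.
\]
By \eqref{Eset}, the maximum of the left hand side on $\mathcal E$ is $\tau(c+Ls)$. The first claim follows by compactness.

If $\tau\ge\tau_{\rm rel}$, some $\mu\in\mathcal E$ has $\Re z=L|z|$, and $z\ne0$ because $1\notin\mathcal E$. Use the planar example of section \ref{picardex} with this $\mu$ and $\lambda=L\bar z/|z|$. There $\tilde x^{k+1}-x^k=-(1-\lambda)z\,(x^k-x^*)$. Since $(1-\lambda)z$ is purely imaginary, the update is orthogonal to the error.
\end{proof}

For individual problems, every tolerance may still work. To characterize this, call the iteration \emph{stable} for $\tau$ if each neighborhood $U\subset\Omega$ of $x^*$ contains a second one, from which all sequences obeying \eqref{crit} stay in $U$ and converge to $x^*$.

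\begin{theorem}\label{alltau}
Consider a problem in $\mathcal P(L,\kappa)$ for which $x^*$ is an interior point of $\Omega$, at which $A$ is continuous and $f$ is differentiable. The iteration is stable for every $\tau<1$ if and only if
\[
K=A(x^*)f'(x^*)A(x^*)^{-1}
\]
is symmetric positive semidefinite.
\end{theorem}

Sufficiency rests on an energy argument of the kind used for two-stage methods with symmetric splittings \cite{mp}. The point of the theorem is that there are no other cases.

\begin{proof}
The eigenvalues of $K$ have modulus at most $L$, so $M=I-K$ is regular. Put $y=A(x^*)(x-x^*)$ and $p=A(x^*)(x^+-x)$. As $x\to x^*$,
\[
A(x)x^+-b=(I+o(1))\big(My+p+o(\|y\|)\big),
\]
with remainders that do not depend on $x^+$. The case $p=0$ describes $A(x)x-b$. Near $x^*$, criterion \eqref{crit} therefore implies
\begin{equation}\label{lincrit}
\|My+p\|\le\tau'\|My\|
\end{equation}
for any fixed $\tau'>\tau$, and it is implied by \eqref{lincrit} for any fixed $\tau'<\tau$.

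If $K$ is symmetric positive semidefinite, then $(1-L)I\le M\le I$. For $V(y)=\langle My,y\rangle$ and $\tau<\tau'<1$ we obtain
\[
V(y+p)-V(y)\le\|My+p\|^2-\|My\|^2\le-(1-\tau'^2)(1-L)V(y),
\]
which gives stability.

In all other cases we find a sequence that satisfies \eqref{lincrit} with some $\tau'<1$ and is either unbounded or periodic and nonzero. Since \eqref{lincrit} is homogeneous, small multiples of it rule out stability for $\tau\in(\tau',1)$.

If $Kv=-\ell v$ with $\ell>0$ and $v\ne0$, take $y^k=(-1)^kv$ and $\tau'=(1-\ell)/(1+\ell)$. This settles the symmetric case. If $\langle Mv,v\rangle<0$ for some $v$, take $y^k=(1+t)^kv$ with a small $t>0$.

It remains to treat a nonsymmetric $M$ with positive semidefinite symmetric part. An orthonormal eigenbasis of that part contains, after a change of sign, vectors $u,v$ with $\langle Mv,u\rangle=-\langle Mu,v\rangle=\omega>0$. Since $\alpha=\langle Mu,u\rangle$ and $\beta=\langle Mv,v\rangle$ are nonnegative, some $\ell>0$ satisfies $|\ell\beta-\alpha/\ell|<2\omega$. On the ellipse $y(t)=u\cos t+\ell v\sin t$ we then have
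\[
\langle My(t),y'(t)\rangle=(\ell^2\beta-\alpha)\sin t\cos t-\ell\omega<0 .
\]
For large $m$, each step of the periodic sequence $y^k=y(2\pi k/m)$ thus satisfies $\|My+p\|<\|My\|$.
\end{proof}

\subsection{Perturbed nested fixed point iteration}

We turn to $x=S(F(x))$, where $F$ and $S$ map between Banach spaces and have Lipschitz constants with $L_FL_S<1$. In this subsection the norms are arbitrary. To evaluate $F(x)$, one approximately solves a possibly nonlinear system $A_F(v)=b_F(x)$ and extracts a value $\tilde F(x,v)$. We assume
\[
\|\tilde F(x,v)-F(x)\|\le c_F\|A_F(v)-b_F(x)\|
\]
and let $\Lambda_F$ be the product of $c_F$ and a Lipschitz constant of $b_F$. The same notation is used for $S$. With tolerances $\tau_F,\tau_S\in[0,1)$, the iteration reads
\begin{equation}\label{nestit}
\begin{aligned}
\|A_F(v^{k+1})-b_F(x^k)\|&\le\tau_F\|A_F(v^k)-b_F(x^k)\|,\\
y^{k+1}&=\tilde F(x^k,v^{k+1}),\\
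\|A_S(u^{k+1})-b_S(y^{k+1})\|&\le\tau_S\|A_S(u^k)-b_S(y^{k+1})\|,\\
x^{k+1}&=\tilde S(y^{k+1},u^{k+1}).
\end{aligned}
\end{equation}
In \cite[Theorem 4]{birken} the perturbations are given sequences. Here they are fed back from the iterates, which calls for a small gain argument.

\begin{theorem}\label{nested}
If
\begin{equation}\label{gain}
\Big(L_F+\frac{2\tau_F\Lambda_F}{1-\tau_F}\Big)\Big(L_S+\frac{2\tau_S\Lambda_S}{1-\tau_S}\Big)<1,
\end{equation}
then every sequence $x^k$ satisfying \eqref{nestit} converges R-linearly to the fixed point $x^*$. If \eqref{gain} fails, there is a scalar linear problem with the same constants for which \eqref{nestit} has a solution with $x^k=(-1)^k$.
\end{theorem}

\begin{proof}
Put $X_k=\|x^k-x^*\|$ and, for $k\ge1$, $Y_k=\|y^k-F(x^*)\|$,
\[
r_k=c_F\|A_F(v^k)-b_F(x^{k-1})\|,\qquad \hat r_k=c_S\|A_S(u^k)-b_S(y^k)\|.
\]
The initial residual of an inner solve differs from the final residual of the previous one by the change in the right hand side. For $k\ge1$ this gives
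\begin{align*}
r_{k+1}&\le\tau_F\big(r_k+\Lambda_F(X_k+X_{k-1})\big),& Y_{k+1}&\le L_FX_k+r_{k+1},\\
\hat r_{k+1}&\le\tau_S\big(\hat r_k+\Lambda_S(Y_{k+1}+Y_k)\big),& X_{k+1}&\le L_SY_{k+1}+\hat r_{k+1}.
\end{align*}
For $i\in\{F,S\}$ choose $a_i>2\tau_i\Lambda_i/(1-\tau_i)$ with $(L_F+a_F)(L_S+a_S)<1$. For $q<1$ close to one,
\[
(L_F+a_F)(L_S+a_S)\le q,\qquad \tau_i\big(a_i+(1+q)\Lambda_i\big)\le qa_i .
\]
Let $C'=C(L_F+a_F)$ and take $C\ge X_0$ so large that
\[
r_k\le Ca_Fq^{k-1},\quad Y_k\le C'q^{k-1},\quad \hat r_k\le C'a_Sq^{k-1},\quad X_k\le Cq^k
\]
hold for $k=1$. The four recursions, used in the order written, then prove these bounds for all $k$ by induction. The example is given in section \ref{scalarex}.
\end{proof}

\subsection{Application: Dirichlet-Neumann coupling}

Consider $-\nabla\cdot(a\nabla u)=f$ on $(0,2)\times(0,1)$ with zero boundary values. The coefficient is $a=L\in(0,1)$ on the left unit square and $a=1$ on the right one. This is the geometry of \cite[section 3.2.3]{birken}, with a jump in the coefficient that makes the exact iteration contractive. We use linear finite elements on the uniform mesh of right triangles with width $h=1/N$, $N\ge2$, which gives the five point stencil. After subtracting the discrete solution we may assume $f=0$.

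If the unknowns are numbered away from the interface, the stiffness matrix of the Laplacian on either square is
\[
B=\begin{pmatrix}T_\Gamma&-E^T\\-E&T\end{pmatrix}.
\]
Here $T$ belongs to the interior nodes, and $E$ copies interface values to the adjacent layer of nodes. Given interface values $g^k$, the iteration is
\[
Tv^{k+1}=Eg^k,\qquad \phi^{k+1}=T_\Gamma g^k-E^Tv^{k+1},\qquad
Bu^{k+1}=-L\begin{pmatrix}\phi^{k+1}\\0\end{pmatrix},
\]
and $g^{k+1}$ is the interface part of $u^{k+1}$. The two systems are solved as in \eqref{nestit}, with Euclidean residual norms and tolerances $\tau_\rD$ and $\tau_\rN$.

The orthogonal sine transform along the interface decouples the matrices. For the frequency $j\in\{1,\dots,N-1\}$ define $\theta>0$ by $\cosh\theta=2-\cos(j\pi h)$. In this frequency $g$ and $\phi$ are scalars, $T_\Gamma=\cosh\theta$, $E=e_1$, and $T={\rm tridiag}(-1,2\cosh\theta,-1)$ has order $N-1$. The interface has the index $0$. Put
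\[
w_i=\frac{\sinh((N-i)\theta)}{\sinh(N\theta)}\quad(1\le i<N),\qquad \hat w=\begin{pmatrix}1\\w\end{pmatrix},
\]
\[
\sigma=\cosh\theta-w_1=\sinh\theta\coth(N\theta).
\]
Then $Tw=e_1$ and $B\hat w=\sigma e_0$. In terms of the residuals $r^{k+1}=g^ke_1-Tv^{k+1}$ and $\hat r^{k+1}=Bu^{k+1}+L\phi^{k+1}e_0$, it follows that
\begin{equation}\label{modal}
\phi^{k+1}=\sigma g^k+\langle w,r^{k+1}\rangle,\qquad
\sigma g^{k+1}=-L\phi^{k+1}+\langle\hat w,\hat r^{k+1}\rangle .
\end{equation}
Exact solves thus give $g^{k+1}=-Lg^k$ on every mesh. With $w$ and $\sigma$ taken at $j=1$, define $\Lambda_\rD=\|w\|/\sigma$, $\Lambda_\rN=\|\hat w\|$ and
\[
\Psi_\pm=L\Big(1+\frac{2\tau_\rD\Lambda_\rD}{1\pm\tau_\rD}\Big)\Big(1+\frac{2\tau_\rN\Lambda_\rN}{1\pm\tau_\rN}\Big).
\]

\begin{theorem}\label{dn}
If $\Psi_-<1$, the inexact Dirichlet-Neumann iteration converges R-linearly for all initial data and all inner solvers. If $\Psi_+\ge1$, a nonconvergent sequence of period two satisfies both termination criteria. Moreover, if $\tau_\rD=t_\rD h^{3/2}$ and $\tau_\rN=t_\rN h^{1/2}$ with fixed $t_\rD,t_\rN\ge0$, then
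\[
\lim_{h\to0}\Psi_\pm=L(1+c_\rD t_\rD)(1+c_\rN t_\rN),
\]
where
\[
c_\rN=\frac{2}{\sinh\pi}\Big(\int_0^1\sinh^2(\pi t)\,dt\Big)^{1/2}\approx0.79,\qquad
c_\rD=\frac{\tanh\pi}{\pi}\,c_\rN\approx0.25 .
\]
\end{theorem}

\begin{proof}
Since $t\coth t$ is increasing, each $w_i$ decreases with $\theta$, and hence $\sigma$ increases. So $\|w\|$, $\|\hat w\|$ and $1/\sigma$ are largest for $j=1$. Measure $\phi$ in the Euclidean norm and $g$ in the norm $(\sum_j\sigma_j^2g_j^2)^{1/2}$, where $j$ runs over the frequencies. By \eqref{modal}, Theorem \ref{nested} applies with $L_F=1$, $L_S=L$, $\Lambda_F=\Lambda_\rD$ and $\Lambda_S=L\Lambda_\rN$. This proves the first claim.

If $\Psi_+\ge1$, there are $a_i\in[0,2\tau_i/(1+\tau_i)]$, $i\in\{\rD,\rN\}$, such that $L(1+a_\rD\Lambda_\rD)(1+a_\rN\Lambda_\rN)=1$. In the frequency $j=1$ and for all integers $k$, put
\[
g^k=(-1)^k,\qquad r^{k+1}=a_\rD g^k\frac{w}{\|w\|},\qquad
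\hat r^{k+1}=-a_\rN L\phi^{k+1}\frac{\hat w}{\|\hat w\|}.
\]
This determines $v^k$ and $u^k$ and is consistent with \eqref{modal}. The initial residuals are $2g^ke_1+r^k$ and $2L\phi^{k+1}e_0+\hat r^k$. The residuals are therefore reduced by factors of at most $a_i/(2-a_i)\le\tau_i$.

Finally, for $j=1$ we have $N\theta\to\pi$ as $h\to0$. Hence $\sigma/h\to\pi\coth\pi$, and the Riemann sums $h\|w\|^2$ and $h\|\hat w\|^2$ tend to $c_\rN^2/4$.
\end{proof}

In the worst case, the Dirichlet solver thus needs a tolerance that is smaller than that of the Neumann solver by a factor of order $h$. Both tolerances are much larger than the reciprocal condition numbers, which are of order $h^2$.

The periodic sequence above uses specially chosen residuals, and one may hope that Krylov methods behave better. The next theorem, proved in section \ref{dnex}, shows that they fail as well.

\begin{theorem}\label{krylov}
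Solve the Dirichlet systems by the conjugate gradient method (CG) and put $\gamma=\tau_\rD$, or by GMRES and put $\gamma=\tau_\rD^{2/3}$. Solve the Neumann systems by CG. Let
\[
m=\min\{N,\lfloor(8\tau_\rN)^{-2}\rfloor\},\qquad G=L\gamma m,
\]
with $m=N$ for exact Neumann solves. There is an absolute constant $G_0\ge1760$ such that, whenever $G\ge G_0$, suitable initial data give
\[
\|g^k\|\ge(G/880)^k\|g^0\|>0\qquad\text{for all }k.
\]
\end{theorem}

With exact Neumann solves, GMRES thus leads to divergence for $\tau_\rD\ge(G_0h/L)^{3/2}$. The exponent $3/2$ in Theorem \ref{dn} is therefore attained by a standard solver. With CG and a common tolerance $\tau$ on both subdomains, which is the algorithm of \cite[section 2.4]{birken}, we obtain divergence whenever
\[
G_0h/L\le\tau\le L/(128G_0).
\]
Every sufficiently small fixed tolerance therefore fails on fine meshes, however strongly the exact iteration contracts. The constant $G_0$ is large, so the theorem says nothing about the experiments in \cite{birken}, where $h\ge1/80$.

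\subsection{A note on the choice of the tolerance}

Since $L$ and $\kappa$ are rarely known, the condition $\rho<1$ is hard to check, and for a given problem it may be pessimistic. We can instead let the Picard iteration choose among the tolerances $\tau^\ell$, $\ell=1,2,\dots$, which we call \emph{levels}. Choosing inner accuracies so as to minimize the total cost goes back at least to Alfeld \cite{alfeld}. The rule below borrows the idea of optimistic initial scores from bandit problems; see \cite{kcbt} for another use of bandit methods to tune solvers.

We monitor $R_k=\|A(x^k)x^k-b\|/\|A(x^k)\|_F$, with the Frobenius norm in the denominator. It satisfies
\begin{equation}\label{equiv}
\frac{1-L}{\kappa\sqrt n}\,\|x^k-x^*\|\le R_k\le(1+L)\|x^k-x^*\|.
\end{equation}
If $R_k=0$, we stop. We assume that the measured work of an outer step on level $\ell$ lies between $1$ and a constant times $\ell$, as it does for uniformly linearly convergent inner solvers.

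The iteration runs in epochs $j=1,2,\dots$, where epoch $j$ consists of $2^j$ blocks of $j$ steps.
\begin{enumerate}
\item At the start of epoch $j$, give the levels $1,\dots,j$ the score $+\infty$.
\item Run each block on a level with the highest score.
\item After the block, replace the score of this level by $\log(R_{\rm start}/R_{\rm end})$ divided by the work of the block.
\end{enumerate}
For a given problem and inner solver, we say that a level has \emph{efficiency} $\eta>0$ if, for some constant $C$, every run on this level with total work $W$ multiplies the error norm by at most $Ce^{-\eta W}$.

\begin{theorem}\label{adaptive}
For every $\tau\in(0,1)$ and every problem in $\mathcal P(L,\kappa)$, this iteration converges R-linearly to $x^*$. If any level has efficiency $\eta$, and $W_k$ is the work of the first $k$ steps, then
\[
\|x^k-x^*\|\le\exp\big(-(\eta-o(1))W_k\big)\qquad(k\to\infty).
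\]
\end{theorem}

\begin{proof}
By Theorem \ref{main}, all sufficiently high levels have a positive efficiency. As $W_k\ge k$, it suffices to prove the estimate.

Let level $\ell$ have efficiency $\eta$. By \eqref{equiv}, its score in an epoch $j\ge\ell$ never falls below $\eta_j=\eta-C'/j$ for a suitable constant $C'$. Call a block of this epoch bad if it earns a score below $\eta_j$. A level with a bad block is not chosen again in the same epoch, so the epoch has at most $j$ bad blocks.

Any block of epoch $j$, or part of one, takes work $O(j^2)$. By Theorem \ref{main} and \eqref{equiv}, it increases $\log R$ by at most $O(j)$. Let step $k$ lie in epoch $J$. Then the bad blocks, the unfinished block and the first $\ell$ epochs contribute at most $O(J^4)$ to the work and to the increase of $\log R$. This is $o(W_k)$, because $W_k\ge2^{J-1}$. Every other block decreases $\log R$ by at least $\eta_j$ times its work, and $\eta_j\to\eta$.
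\end{proof}

\section{Worst Case Examples}

\subsection{Testcase: Picard iteration}\label{picardex}

We prove parts (b) and (c) of Theorem \ref{main}. Identify $\R^2$ with $\C$. Let $\nu\in\mathcal R$, $\mu\in D(\nu)$ and $|\lambda|=L$, and put $\zeta=\mu+\lambda(1-\mu)$. Since $1\notin\mathcal E$,
\[
1-\zeta=(1-\lambda)(1-\mu)\neq0 .
\]
With $a,a'$ from Lemma \ref{distort}, define for $|\xi|\le1$
\[
H_\xi v=av+a'\,\frac{1-\lambda}{1-\bar\lambda}\,\vartheta(\xi)\,\bar v,\qquad
\vartheta(\xi)=\xi/\bar\xi,\quad\vartheta(0)=0 .
\]
The singular values of $H_\xi$ are $|a|\pm|a'\vartheta(\xi)|$, so $\cond H_\xi\le\kappa$. For $d=(1-\lambda)\xi$ we have $H_\xi(vd)=(Hv)d$ and thus
\begin{equation}\label{Hxi}
H_\xi d=d,\qquad H_\xi(\mu d)=\nu d .
\end{equation}

\emph{Arbitrary inner solvers.} On $\Omega=\{x=2+\xi:|\xi|\le1\}$ let
\[
A(x)v=\frac{H_\xi v}{H_\xi(2+\lambda\xi)},\qquad b=1.
\]
Division by a nonzero complex number does not change the condition number, and $f(x)=2+\lambda\xi$. So this problem is in $\mathcal P(L,\kappa)$, with $x^*=2$. By \eqref{Hxi}, the step
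\[
x^+=f(x)+\mu d=2+\zeta\xi
\]
multiplies the inner residual by $\nu$, so it satisfies \eqref{crit}.

As $\mathcal E$ is connected and contains $0$, we can choose $\mu$ with $|\mu|+L|1-\mu|=\min\{\rho,1\}$. We then choose the argument of $\lambda$ so that $|\zeta|$ equals this number. The sequence $x^k=2+\zeta^k$ is admissible and has the claimed errors. If $\rho\ge1$, it has no limit because $|\zeta|=1$ and $\zeta\ne1$. In this case \eqref{Hxi} is needed only for $|\xi|=1$. We may then take $\vartheta(\xi)=\xi^2$, which makes $A$ real analytic. This proves (b).

\emph{GMRES.} Make the same choices with $\mathcal R_\rG$, $\mathcal E_\rG$ and $\rho_\rG$. For $\varepsilon>0$ and $x=(\xi,t)$ in $\Omega=\{|\xi|\le1\}\times\R$, define
\[
A(x)(v,t')=\big(\omega H_\xi(v-\varepsilon t'\lambda\xi),\,t'\big),\qquad
\omega=\frac{1-\mu}{|a|\,|1-\mu|},\qquad b=(0,1/\varepsilon).
\]
Then $f(x)=(\lambda\xi,1/\varepsilon)$. The singular values of $\omega H_\xi$ enclose $1$. The shear $(v,t')\mapsto(v-\varepsilon t'\lambda\xi,t')$ and its inverse have norm at most $1+\varepsilon$. Hence $\cond A(x)\le\kappa(1+\varepsilon)^2\le\kappa'$ for small $\varepsilon$.

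At $x=(\xi,1/\varepsilon)$ we have $A(x)x-b=(\omega d,0)$. The step to $x^+=(\zeta\xi,1/\varepsilon)$ is $-((1-\mu)d,0)$, a real multiple of this residual. The new residual $(\nu\omega d,0)$ is orthogonal to the difference of the two residuals, because $\Re\nu=|\nu|^2$. So $x^+$ is the first GMRES iterate. GMRES stops there, since $|\nu|\le\tau<1$. This proves (c). \qed

\subsection{Testcase: Scalar nested iteration}\label{scalarex}

Suppose that \eqref{gain} fails. After lowering the tolerances we may assume that its left hand side equals one. Let $A_F,b_F,A_S,b_S$ be the identity on $\R$ and put
\[
\tilde F(x,v)=L_Fx+\Lambda_F(v-x),\qquad \tilde S(y,u)=-L_Sy-\Lambda_S(u-y).
\]
For all integers $k$ let
\[
x^k=(-1)^k,\qquad v^{k+1}=\frac{1+\tau_F}{1-\tau_F}\,x^k,\qquad u^{k+1}=\frac{1+\tau_S}{1-\tau_S}\,y^{k+1},
\]
where $y^{k+1}=\tilde F(x^k,v^{k+1})$. Both criteria in \eqref{nestit} hold with equality. The ratios $y^{k+1}/x^k$ and $-\tilde S(y^{k+1},u^{k+1})/y^{k+1}$ are the two factors in \eqref{gain}, so $\tilde S(y^{k+1},u^{k+1})=x^{k+1}$. This completes the proof of Theorem \ref{nested}. \qed

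\subsection{Testcase: Transmission problem with Krylov solvers}\label{dnex}

We prove Theorem \ref{krylov} with initial data in the frequency $j=1$. The Krylov methods never leave this frequency, so we can work with the tridiagonal matrices of section 2.4. Note that
\[
\theta^2\le2(\cosh\theta-1)\le\pi^2h^2.
\]

The idea is that the Dirichlet solver stops after it has carried a change of the interface value about $1/\gamma$ layers into the domain. The resulting flux is of order $\gamma$, whereas the correct one is of order $h$. The following lemma makes this precise and allows for a residual $y$ left over from earlier solves.

\begin{lemma}\label{dirichlet}
There is an absolute constant $\varepsilon>0$ with the following property. If $h\le\varepsilon\gamma$ and the Dirichlet solver starts with the residual $e_1+y$, where $\|y\|_1\le\varepsilon\gamma$, then its final residual $r$ satisfies
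\[
\|r\|_1\le2\gamma,\qquad\langle w,r\rangle\ge\gamma/5 .
\]
\end{lemma}

\begin{proof}
In this proof $o(\cdot)$ refers to $\varepsilon\to0$, uniformly in all other quantities. Let $M=\lceil3/\gamma\rceil\le4/\gamma$, so that $Mh\le4\varepsilon$. With the Chebyshev polynomials $U_i$ of the second kind, put
\[
q_i(t)=U_{i-1}(\cosh\theta-t/2),\qquad \varphi_i=q_i(0)=\frac{\sinh(i\theta)}{\sinh\theta}.
\]
For $i\le M$ we have $\varphi_i=i(1+o(1))$ and $w_i=1+o(1)$. Moreover, $0\le w_i\le1$ for all $i$.

Identify vectors in $\R^{N-1}$ with odd sequences of period $2N$, and let $Z$ be the shift of such sequences. Then $2\cosh\theta\,I-T=Z+Z^{-1}$, and so
\[
q_i(T)=Z^{i-1}+Z^{i-3}+\dots+Z^{1-i}.
\]
For $i\le M$ this shows
\[
q_i(T)e_1=e_i,\qquad\|q_i(T)y\|_1\le i\|y\|_1,\qquad\|q_i(T)y\|_\infty\le2\|y\|_1 .
\]
Let $P$ be the square matrix with the columns $q_i(T)y$ for $i\le M$ and zero columns otherwise. Its absolute row and column sums are at most $2M\|y\|_1\le8\varepsilon$. Hence $\|P\|_1$, $\|P^T\|_1$ and $\|P\|_2$ are $o(1)$.

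Let $l\le M$ and $V_l={\rm span}(e_1,\dots,e_l)$. Expand the residual polynomial after $l-1$ steps as $\sum_{i\le l}z_iq_i$. The residual is then
\[
r=(I+P)z,\qquad z\in V_l,\qquad\langle z,\varphi\rangle=1 .
\]
We compare it with the residual $z^*$ that one obtains for $y=0$.

For CG, $r$ is orthogonal to the Krylov space $(I+P)V_{l-1}$. So the first $l-1$ entries of $(I+P^T)(I+P)z$ vanish, which gives $\sum_{i<l}|z_i|=o(|z_l|)$. As $\varphi_i$ increases with $i$, the constraint yields $z_l\varphi_l=1+o(1)$. With $z^*=e_l/\varphi_l$ we obtain
\[
\|r-z^*\|_1=o(1/l),\qquad \|z^*\|_1=\frac{1+o(1)}{l},\qquad \|r\|=\frac{1+o(1)}{l}.
\]

For GMRES, $z$ minimizes $\|(I+P)z\|$ under the constraints. The minimizer of $\|z\|$ is $z^*=\sum_{i\le l}\varphi_ie_i/\sum_{i\le l}\varphi_i^2$. Hence $\|z\|\le(1+o(1))\|z^*\|$. Since $z-z^*$ is orthogonal to $z^*$, it follows that $\|z-z^*\|=o(\|z^*\|)=o(l^{-3/2})$. Using $\|z-z^*\|_1\le\sqrt l\,\|z-z^*\|$ we obtain
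\[
\|r-z^*\|_1=o(1/l),\qquad \|z^*\|_1=\frac{3+o(1)}{2l+1},\qquad
\|r\|=\frac{1+o(1)}{(\sum_{i\le l}i^2)^{1/2}} .
\]

The termination test is $\|r\|\le\tau_\rD\|e_1+y\|=(1+o(1))\tau_\rD$, and $l^3/3\le\sum_{i\le l}i^2\le l^3$. For both methods, the test is therefore passed at $l=M$, and it cannot be passed unless $l\ge(1-o(1))/\gamma$. Since $z^*\ge0$, the final residual satisfies
\[
\|r\|_1\le\big(\tfrac32+o(1)\big)\gamma,\qquad
\langle w,r\rangle\ge\langle w,z^*\rangle-\|r-z^*\|_1\ge\frac{1-o(1)}{M}.
\]
The lemma follows for small $\varepsilon$.
\end{proof}

For the Neumann solver we need only that a small residual forces a large energy $\|u\|_B^2=\langle Bu,u\rangle$. If $m\ge1$, then for every $\chi\in\R$,
\begin{equation}\label{energy}
\|Bu-\chi e_0\|\le4\tau_\rN|\chi|\quad\Longrightarrow\quad\|u\|_B^2\ge m\chi^2/44 .
\end{equation}
To see this, let $\psi_i=\max\{1-i/m,0\}$ for $0\le i<N$. Then $\|\psi\|^2\le m$ and
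\[
\|\psi\|_B^2\le1/m+2(\cosh\theta-1)m\le11/m .
\]
Furthermore, $|\langle Bu,\psi\rangle|\ge(1-4\tau_\rN\sqrt m)|\chi|\ge|\chi|/2$. The Cauchy-Schwarz inequality gives \eqref{energy}.

\begin{proof}[Proof of Theorem \ref{krylov}]
For large $G$ we have $m\ge1$, $\tau_\rN\le1/8$ and $h\le1/m\le\gamma/G\le\varepsilon\gamma$. Start from $v^0=0$ and $u^0=\hat w$, so that $g^0=1$. Put $g^{-1}=0$, $r^0=0$ and $\chi^0=\sigma$, and let $\chi^k=-L\phi^k$ for $k\ge1$. We show by induction that
\begin{align}
|g^k|&\ge(G/880)|g^{k-1}|,&\|r^k\|_1&\le4\gamma|g^{k-1}|,\label{inv1}\\
\|Bu^k-\chi^ke_0\|&\le4\tau_\rN|\chi^k|,&\|u^k\|_B^2&\le2\chi^kg^k.\label{inv2}
\end{align}
This holds for $k=0$, because $B\hat w=\sigma e_0$. Note that \eqref{energy} and \eqref{inv2} imply
\begin{equation}\label{trace}
|g^k|\ge m|\chi^k|/88 .
\end{equation}

\emph{Dirichlet step.} The initial residual is $\delta e_1+r^k$ with $\delta=g^k-g^{k-1}$. By \eqref{inv1}, $\delta$ has the sign of $g^k$ and $|g^k|/2\le|\delta|\le2|g^k|$. Also, $\|r^k/\delta\|_1\le\varepsilon\gamma$ for large $G$. Lemma \ref{dirichlet}, scaled by $\delta$, gives
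\[
\|r^{k+1}\|_1\le4\gamma|g^k|,\qquad\langle w,r^{k+1}\rangle/\delta\ge\gamma/5 .
\]
The two terms of $\phi^{k+1}$ in \eqref{modal} thus have the same sign. For $\chi=\chi^{k+1}$ we conclude, using \eqref{trace}, that
\begin{equation}\label{flux}
|\chi|\ge\frac{L\gamma}{10}|g^k|=\frac{G}{10m}|g^k|\ge\frac{G}{880}|\chi^k|\ge|\chi^k| .
\end{equation}

\emph{Neumann step.} By \eqref{inv2} and \eqref{flux}, the initial residual $Bu^k-\chi e_0$ has norm at most $(2+4\tau_\rN)|\chi|\le4|\chi|$. This gives the first part of \eqref{inv2} for $k+1$, and hence $\|u^{k+1}\|_B^2\ge m\chi^2/44$.

Let $J(u)=\|u\|_B^2-2\chi u_0$. By \eqref{inv2} and \eqref{flux}, both $\|u^k\|_B^2$ and $2|\chi g^k|$ are at most $20m\chi^2/G$. The Galerkin orthogonality of CG yields
\begin{align*}
J(u^{k+1})&=J(u^k)-\|u^{k+1}-u^k\|_B^2\\
&\le m\chi^2\Big(\frac{40}{G}-\Big(\frac1{\sqrt{44}}-\sqrt{\frac{20}{G}}\Big)^2\Big)\le0
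\end{align*}
for large $G$. This is the second part of \eqref{inv2} for $k+1$. Now \eqref{trace} for $k+1$ and \eqref{flux} give
\[
|g^{k+1}|\ge m|\chi|/88\ge(G/880)|g^k|,
\]
which closes the induction.
\end{proof}

\section{Summary and Conclusions}

The relative termination criterion guarantees that a limit of the inexact iteration is the exact solution, but it does not guarantee that a limit exists. On the class of Picard problems considered in \cite{birken}, convergence is assured exactly when the number $\rho$ in \eqref{rho} is less than one. This requires a tolerance of order $(1-L)/\kappa$, and neither GMRES nor relaxation removes the condition number. Locally, all tolerances work only if the residual is propagated by a symmetric positive semidefinite matrix. When the constants are unknown, the tolerance can be selected during the computation at no asymptotic loss.

For the Dirichlet-Neumann iteration, the critical tolerances are of order $h^{3/2}$ on the Dirichlet side and $h^{1/2}$ on the Neumann side, and GMRES attains the first of these orders. For CG with exact Neumann solves, we have shown that a small multiple of $h^{3/2}$ is safe and that a large multiple of $h$ is not. The exact order for this particular solver remains open.

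\end{document}
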